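\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{assumption}{Assumptions}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Optimality Conditions and the Shape of Optimal Drug Schedules\\
in a Nonlocal Model of Solid Tumor Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chemotherapy problem of Bouhamidi, El Harraki and Melouani, in which a nonlocal balance law for the tumor is coupled to a parabolic equation for the drug. We first strengthen their necessary conditions to a Pontryagin principle that allows discontinuous tumor densities. We then determine what these conditions say about the schedule when the kill term is bilinear, the drug exchange is linear and the tissue is initially drug-free. For logistic growth and a linear velocity law, the problem reduces exactly to a minimization over three real numbers, and every optimal schedule is a single pulse. If, in addition, the interaction is dispersive and the terminal weight is below an explicit threshold, the necessary conditions are sufficient and have exactly one solution. The single-pulse theorem is sharp. For quadratic toxicity, any other nonconstant velocity law, or any other growth law with a stable carrying capacity, gives optimal schedules with arbitrarily many peaks for suitable kernels, initial tumors and horizons.
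\end{abstract}

\section*{Introduction}

How to distribute a cytotoxic drug over a course of treatment is an old question of mathematical oncology. When the tumor is described by ordinary differential equations, the maximum principle often reveals the qualitative form of the best schedule; see Swan \cite{Swan}, Martin \cite{Martin}, and Sch\"attler and Ledzewicz \cite{SL}. Such information is harder to obtain for distributed models. One instance is the long-horizon analysis of phenotype-structured populations by Pouchol et al.\ \cite{PCLT}.

Adhesion and signaling between cells lead to transport equations whose velocity depends on an average of the density \cite{APS}. Keimer, Pflug and Spinola \cite{KPS} solved equations of this type by characteristics. Necessary optimality conditions for nonlocal continuity equations were obtained by Colombo, Herty and Mercier \cite{CHM} and, in Lagrangian form, by Averboukh and Khlopin \cite{AK}. Pogodaev and Staritsyn \cite{PS} proved a maximum principle for nonlocal balance laws. Their growth rate must be Lipschitz in the Kantorovich--Rubinstein norm, which excludes pointwise nonlinearities such as logistic growth.

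The closest work is that of Bouhamidi, El Harraki and Melouani \cite{BEM}, who introduced the problem studied here. Their main result \cite[Theorem 4.2 and Corollary 4.1]{BEM} is a variational inequality for optimal controls, with a projection formula involving the adjoint state. It requires an initial density in $W^{1,1}$ and a bounded velocity law with $V'(0)=0$. It therefore covers neither a tumor with a sharp edge nor the linear velocity law used in their simulations. The condition is only necessary, and it is expressed through a forward-backward system of four partial differential equations. A decreasing schedule is observed numerically in \cite{BEM}, but no result on the shape of optimal controls is proved.

In this paper we obtain the following results, under the assumptions of Section~\ref{s2}.
\begin{enumerate}[label=\arabic*.]
\item A Pontryagin principle holds for initial densities in $L^1\cap L^\infty$, without the above restrictions on $V$ and without differentiability in the control (Theorem~\ref{pmp}).
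\item Suppose that the kill term is bilinear, the drug exchange is linear and the tissue is initially drug-free, so that the drug concentration is uniform in space. Suppose also that growth is logistic and $V$ is linear. These are the constitutive laws simulated in \cite{BEM}. Then, for any continuous toxicity cost, optimal controls exist and each is a single pulse: nondecreasing, then nonincreasing. No smallness is required of the kernel, the tumor or the horizon. For quadratic toxicity, the optimal controls are exactly those obtained by minimizing a function of three real variables (Theorem~\ref{pulse}).
\item If moreover the interaction is dispersive and the terminal weight is below an explicit threshold, then the necessary condition is sufficient, and the optimal control is unique and nonincreasing (Theorem~\ref{suff}).
\item Keep the drug model of item 2 and quadratic toxicity. Among nonconstant $C^2$ velocity laws and $C^2$ growth rates with a linearly stable carrying capacity, the number of peaks of optimal controls is bounded independently of the kernel, the initial tumor and the horizon \emph{if and only if} $V$ is linear and growth is logistic. If $V$ is bounded, the normalized optimal control can approximate any nonnegative continuous profile on a prescribed initial time interval (Theorem~\ref{class}). These examples use small tumors, long horizons and kernels that are not of convolution type.
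\end{enumerate}
Item 1 adapts the description of particles by position and mass in \cite{PS}. We add the Jacobian of the flow as a third variable, so that the density is never differentiated in space. Items 2--4 are the main contribution.

Section~\ref{s1} describes the model and Section~\ref{s2} lists the assumptions. Section~\ref{s3} treats well-posedness and the existence of optimal controls. Section~\ref{s4} contains the necessary conditions, the reduction and the sufficient conditions. Section~\ref{s5} proves the classification.

\section{The Nonlocal Mathematical Model}\label{s1}

\subsection{Biological motivation}
Tumor cells move in response to the density that they sense around them, and crowding limits their proliferation. A dose of drug therefore has two effects. It removes cells, and it changes the later motion and crowding of the survivors. The second effect can make the benefit of a dose depend on its timing in a complicated way.

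\subsection{Model Formulation}
The control $I(t)$ is the drug concentration in the blood vessels. Given $T,M>0$, it ranges over
\[
U_{ad}=\{I\in L^\infty(0,T):\ 0\le I\le M\ \text{a.e.}\}.
\]
As in \cite{BEM}, the cell density $p$ and the tissue concentration $d$ solve, on $(0,T)\times\R^N$,
\begin{equation}\label{sys}
\begin{cases}
\partial_tp+\dv\bigl(V(w_p)\,p\bigr)=F(p)-C(d,p),\qquad
w_p(t,x)=\displaystyle\int_\Omega K(x,y)\,p(t,y)\,dy,\\[1mm]
\partial_td-\dv\bigl(D(x)\nabla d\bigr)=\Gamma(x,I(t),d),\\[1mm]
p(0)=p_0,\qquad d(0)=d_0.
\end{cases}
\end{equation}
We allow $\Gamma$ to depend on $x$ and $K$ to take values in $\R^k$. In \cite{BEM}, $k=1$.

\subsection{Optimal Control Framework}
Let $\alpha,\gamma>0$ and let $L:[0,M]\to\R$ be continuous. We minimize over $U_{ad}$ the cost
\begin{equation}\label{cost}
J(I)=J_0(I)+\int_0^TL(I(t))\,dt,\qquad
J_0(I)=\alpha\int_0^T\!\!\int_{\R^N}p\,dx\,dt+\gamma\int_{\R^N}p(T,x)\,dx .
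\end{equation}
The \emph{quadratic case} $L(I)=\beta I^2$, $\beta>0$, is the one considered in \cite{BEM}.

A control is a \emph{single pulse} if it agrees a.e.\ with a function that is nondecreasing on $[0,t_*]$ and nonincreasing on $[t_*,T]$, for some $t_*\in[0,T]$. A continuous control \emph{has at least $P$ peaks} if there are times $t_0<\dots<t_{2P}$ with $I(t_{2j-1})>\max\{I(t_{2j-2}),I(t_{2j})\}$ for $1\le j\le P$.

\section{Notations and Assumptions}\label{s2}

We write $s^+=\max\{s,0\}$ and $\Pi(s)=\min\{M,s^+\}$. A dot denotes a time derivative, and $\partial_1,\partial_2$ denote derivatives in the first and second arguments. The letter $c$ stands for constants independent of the control. Spatial integrals are over $\R^N$ unless otherwise indicated.

\begin{assumption}
The following are in force throughout.
\begin{enumerate}[label=\textbf{(H\arabic*)}]
\item $D\in C^1_b(\R^N)$ and $\inf D>0$.
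\item $p_0$ and $d_0$ are bounded nonnegative Borel functions, and $0<\int p_0<\infty$.
\item $\Gamma$ is a Borel function on $\R^N\times[0,M]\times\R$, and $\Gamma,\partial_d\Gamma$ are continuous in $(I,d)$. For some constant $\Lambda$, $|\partial_d\Gamma|\le\Lambda$ and $0\le\Gamma(x,I,0)\le\Lambda$.
\item $F(p)-C(d,p)=p\,f(d,p)$, where $f\in C^1([0,\infty)^2)$ is bounded above on $[0,R]\times[0,\infty)$ for each $R$.
\item $K\in C^2_b(\R^N\times\R^N;\R^k)$ and $V\in C^2(\R^k;\R^N)$.
\item Either $\Omega=\R^N$, or $\Omega$ is open, $V(0)=0$ and $K=0$ on $\partial\Omega\times\Omega$.
\end{enumerate}
The next two are used only where stated.
\begin{enumerate}[label=\textbf{(H\arabic*)},start=7]
\item $f(d,p)=f_0(p)-\delta d$, $\Gamma=\Gamma_0I-\lambda d$ and $d_0=0$, with constants $\delta,\Gamma_0,\lambda>0$.
\item $f_0(p)=\rho-bp$ with $\rho,b>0$, and $V$ is linear.
\end{enumerate}
\end{assumption}

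\begin{rem}
Compared with \cite{BEM}, we drop in particular $p_0\in W^{1,1}$, $d_0\in H^2$, $K\in L^1$, the boundedness of $V$, the condition $V'(0)=0$ and the differentiability of $\Gamma$ in $I$. We add the sign condition in (H3) and the per capita form in (H4). Without conditions of this kind, solutions need not stay nonnegative.
\end{rem}

We use two facts about linear equations. First, under (H1) the operator $\partial_t-\dv(D\nabla)$ has a nonnegative fundamental solution that is symmetric in the space variables and has integral one \cite{Ar}. Let $S(t)$ be the associated semigroup, which is a contraction on $L^1$ and on $L^\infty$. The interior $C^{1+\alpha}$ estimates for equations in divergence form \cite[Chapter IV]{Li} give, for bounded $\varphi$,
\begin{equation}\label{grad}
S(t)\varphi\in C^1(\R^N),\qquad \|\nabla S(t)\varphi\|_\infty\le c\,t^{-1/2}\|\varphi\|_\infty\qquad(0<t\le T).
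\end{equation}
Second, let $v\in C([0,T];C_b^2(\R^N;\R^N))$ have flow $X(t,y)$, and put $\ell=\log\det D_yX$. For integrable $\mathcal R$, the problem $\partial_tp+\dv(vp)=\mathcal R$, $p(0)=p_0$, has exactly one distributional solution in $C([0,T];L^1)$. It is given by
\begin{equation}\label{char}
p(t,X(t,y))\,e^{\ell(t,y)}=p_0(y)+\int_0^t\mathcal R(s,X(s,y))\,e^{\ell(s,y)}\,ds .
\end{equation}
See \cite[Lemma 5.1]{CHM} for the formula and \cite[Proposition 8.1.7]{AGS} for uniqueness.

A \emph{solution} of \eqref{sys} is a pair $(p,d)$ of bounded nonnegative functions such that $p\in C([0,T];L^1)$ solves its equation in distributions, $p(0)=p_0$, and
\begin{equation}\label{mild}
d(t)=S(t)d_0+\int_0^tS(t-s)\,\Gamma(\cdot,I(s),d(s))\,ds .
\end{equation}

\section{Existence and Uniqueness}\label{s3}

\subsection{Well-posedness}
Put $d\nu=p_0(y)\,dy$ and $\e=(0,\dots,0,1)\in\R^{N+2}$. For $z=(X,\ell,\mu)$ and $z'=(X',\ell',\mu')$ in $\R^N\times\R\times\R$, and $(w,w')\in\R^k\times\R^{k\times N}$, define the $C^1$ maps
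\[
\mathcal K(z,z')=e^{\mu'}\bigl(K(X,X'),\,\partial_1K(X,X')\bigr),\qquad
\mathcal V(w,w')=\bigl(V(w),\,\operatorname{tr}(V'(w)w'),\,0\bigr).
\]
The Lagrangian form of the tumor equation is
\begin{equation}\label{lag}
\begin{cases}
\dot z(t,y)=\mathcal V(W(t,y))+f\bigl(d(t,X),\,p_0(y)e^{\mu-\ell}\bigr)\,\e,\qquad z(0,y)=(y,0,0),\\[1mm]
W(t,y)=\displaystyle\int_\Omega\mathcal K\bigl(z(t,y),z(t,y')\bigr)\,d\nu(y').
\end{cases}
\end{equation}

\begin{theorem}[Well-posedness]\label{wp}
For each $I\in U_{ad}$, system \eqref{sys} has a unique solution. With $z$ the solution of \eqref{lag},
\begin{equation}\label{rep}
p(t,X(t,y))=p_0(y)e^{\mu(t,y)-\ell(t,y)},\qquad \int p(t,x)\,dx=\int e^{\mu(t,y)}\,d\nu(y).
\end{equation}
Moreover $d(t)\in C^1$ for $t>0$, and $d$, $t^{1/2}\nabla d$ and $\dot z$ are bounded uniformly in $I$. For two controls $I,\tilde I$,
\begin{equation}\label{stab}
|\partial_t(\tilde z-z)|\le c\,t^{-1/2}|\tilde z-z|+c\,\|(\tilde z-z)(t)\|_{L^1(\nu)}+c\,|\tilde d-d|(t,X).
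\end{equation}
\end{theorem}

\begin{proof}
\emph{The drug.} Picard iteration and Gronwall's lemma give a unique bounded solution of \eqref{mild}, with a bound independent of $I$. Equation \eqref{mild} is equivalent to the one with $S(t)$ replaced by $e^{-\Lambda t}S(t)$ and $\Gamma$ by $\Gamma+\Lambda d$. The iteration for the latter preserves nonnegativity, so $d\ge0$. The statements on $\nabla d$ follow from \eqref{grad}.

\emph{The Lagrangian system.} Where $\ell$ and $\mu$ are bounded, the right side of \eqref{lag} is bounded, and it is Lipschitz in the supremum norm over $y$ with the integrable constant $ct^{-1/2}$. So there is a unique local solution. By (H4), $\dot\mu$ is bounded above. This bounds in turn $W$, then $\dot X$ and $\dot\ell$, then $p_0e^{\mu-\ell}$, and finally $|\dot\mu|$. The solution is therefore global, and subtracting two equations gives \eqref{stab}.

\emph{Existence.} Set $w(t,x)=\int_\Omega K(x,X(t,y))e^{\mu(t,y)}d\nu(y)$ and $v=V(w)$. Then $X$ is the flow of $v$ and $e^\ell$ is its Jacobian.

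We claim that $X(t,\Omega)=\Omega$. Suppose $\Omega\ne\R^N$, and let $\varrho(t)=\sup_{y\in\Omega}\operatorname{dist}(X(t,y),\Omega)$. By (H5) and (H6), $|v(t,\cdot)|\le c\varrho(t)$ on $\partial\Omega$. Hence $|\dot X(t,y)|\le c\varrho(t)$ whenever $y\in\Omega$ and $X(t,y)\notin\Omega$. Thus $\varrho(t)\le c\int_0^t\varrho$, and $\varrho=0$. It follows that $v=0$ on $\partial\Omega$, so no trajectory crosses $\partial\Omega$. This proves the claim.

Define $p$ by \eqref{rep}. A change of variables gives $w_p=w$, and \eqref{char} shows that $p$ is a solution.

\emph{Uniqueness.} Let $p$ be any solution. The flow of $V(w_p)$ preserves $\Omega$ by (H6). By \eqref{char}, for a.e.\ $y$ the function $p(t,X)e^{\ell}$ solves a linear differential equation with coefficient $f(d,p)(t,X)$. It therefore equals $p_0e^\mu$, where $\mu=\int_0^tf(d,p)(s,X)\,ds$. So $(X,\ell,\mu)$ solves \eqref{lag} for a.e.\ $y$, and Gronwall's lemma identifies it with the solution above.
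\end{proof}

\subsection{Existence of an Optimal Control}
Theorem 3.2 of \cite{BEM} is stated for general $\Gamma$. Its proof passes to a weak limit of controls inside $\Gamma$, a step that is not justified for nonlinear dependence on $I$. We prove the affine case, which is all that we need.

\begin{theorem}[Existence]\label{ex}
If $\Gamma$ is affine in $I$ and $L$ is convex, an optimal control exists.
\end{theorem}

\begin{proof}
Take a minimizing sequence with $I_j\rightharpoonup^*I$ in $L^\infty(0,T)$. By \eqref{mild},
\[
|d_j-d|(t)\le\Bigl|\int_0^t(I_j-I)(s)\,S(t-s)\partial_I\Gamma(\cdot,d(s))\,ds\Bigr|+\Lambda\int_0^tS(t-s)|d_j-d|(s)\,ds .
\]
The first term tends to zero at every point. By Fatou's lemma, the bounded function $\eta=\limsup_j|d_j-d|$ satisfies $\eta(t)\le\Lambda\int_0^tS(t-s)\eta(s)\,ds$. Hence $\eta=0$.

Integrate \eqref{stab} against $\nu$. Dominated convergence and Gronwall's lemma give $z_j-z\to0$ in $C([0,T];L^1(\nu))$. Thus $J_0(I_j)\to J_0(I)$ by \eqref{rep}. The term $\int L(I)$ is weakly lower semicontinuous, so $I$ is optimal.
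\end{proof}

\section{Optimality Conditions}\label{s4}

\subsection{Differentiability of the Cost Functional}
If $p_0$ has a jump, a change of control generally moves the jump, and $I\mapsto p$ need not be differentiable in $L^1$. We linearize \eqref{lag} instead. Fix $I\in U_{ad}$ and define the square matrices
\begin{align*}
\mathsf A(t,y)&=\mathcal V'(W(t,y))\int_\Omega\partial_1\mathcal K\bigl(z(t,y),z(t,y')\bigr)d\nu(y')
+\e\,\bigl(\partial_1f\,\nabla d^{\top},\ -p\,\partial_2f,\ p\,\partial_2f\bigr),\\
\mathsf B(t,y,y')&=\mathbf 1_\Omega(y')\,\mathcal V'(W(t,y))\,\partial_2\mathcal K\bigl(z(t,y),z(t,y')\bigr).
\end{align*}
Here $d$, $\nabla d$ and $p$ are evaluated at $(t,X(t,y))$. We have $|\mathsf A|\le ct^{-1/2}$ and $|\mathsf B|\le c$. Hence the linear system
\begin{equation}\label{adj}
-\dot\zeta(t,y)=\mathsf A(t,y)^\top\zeta(t,y)+\int\mathsf B(t,y',y)^\top\zeta(t,y')\,d\nu(y')+\alpha e^{\mu}\e,\qquad \zeta(T)=\gamma e^{\mu(T)}\e,
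\end{equation}
has a unique bounded solution $\zeta=(\xi,\pi,\chi)\in\R^N\times\R\times\R$. Define $q$ by $q(t,X)=e^{-\mu}\chi$. Picard iteration gives a unique $r\in L^\infty(0,T;L^1)$ with
\begin{equation}\label{adjr}
r(t)=\int_t^TS(s-t)\bigl[\partial_d\Gamma(\cdot,I,d)\,r+qp\,\partial_1f(d,p)\bigr](s)\,ds .
\end{equation}
The Hamiltonian is
\[
H(t,i)=L(i)+\int\Gamma(x,i,d(t,x))\,r(t,x)\,dx,\qquad i\in[0,M].
\]

\begin{rem}
The functions $q$ and $r$ play the same roles as in \cite{BEM}. The nonlocal adjoint term there contains $p\nabla q$, which need not be defined for discontinuous $p$. The variables $\xi$ and $\pi$ replace it. The adjoint system printed in \cite{BEM} also has the opposite signs on the zero-order terms, and $\partial_2C$ where the calculation below gives $\partial_1C=-p\,\partial_1f$.
\end{rem}

\begin{lemma}[Needle variations]\label{needle}
Let $t_0\in[0,T)$ and $i\in[0,M]$. Let $\tilde I=i$ on $[t_0,t_0+\eps]$ and $\tilde I=I$ elsewhere. Then, as $\eps\to0$,
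\[
J(\tilde I)-J(I)=\int_{t_0}^{t_0+\eps}\bigl[H(t,i)-H(t,I(t))\bigr]dt+o(\eps).
\]
\end{lemma}

\begin{proof}
Put $\eta=\tilde d-d$, $Z=\tilde z-z$ and $G=\Gamma(x,\tilde I,d)-\Gamma(x,I,d)$. Since $|G|\le c\mathbf 1_{[t_0,t_0+\eps]}$, formulas \eqref{mild}, \eqref{grad}, \eqref{stab} and Gronwall's lemma give
\[
\|\eta\|_\infty\le c\eps,\qquad\|\nabla\eta\|_\infty\le c\sqrt\eps,\qquad\|Z\|_\infty\le c\eps .
\]
In particular $\eta(t,\tilde X)-\eta(t,X)=O(\eps^{3/2})$. The maps $\mathcal K$, $\mathcal V$, $f$, $d(t,\cdot)$ and $\Gamma(x,I,\cdot)$ are $C^1$, so
\begin{align}
\dot Z&=\mathsf AZ+\int\mathsf B(t,y,y')Z(t,y')\,d\nu(y')+\partial_1f\,\eta(t,X)\,\e+R_1,\label{lin1}\\
\eta(t)&=\int_0^tS(t-s)\bigl[\partial_d\Gamma(\cdot,I,d)\,\eta+G+R_2\bigr](s)\,ds.\label{lin2}
\end{align}
Here $|R_1|\le c\eps t^{-1/2}$ and $|R_2|\le c\eps$, and both remainders are $o(\eps)$ at each point with $t\ne0,t_0$. For the integral defining $W$, this last assertion uses dominated convergence.

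Differentiate $\int\zeta\cdot Z\,d\nu$ in time, using \eqref{adj} and \eqref{lin1}. The terms containing $\mathsf A$ and $\mathsf B$ cancel, and $R_1$ contributes $o(\eps)$ after integration in time. With \eqref{rep} we obtain
\begin{align*}
J_0(\tilde I)-J_0(I)&=\alpha\int_0^T\!\!\int e^\mu\,\e\cdot Z\,d\nu\,dt+\gamma\int e^{\mu(T)}\e\cdot Z(T)\,d\nu+O(\eps^2)\\
&=\int_0^T\!\!\int\chi\,\partial_1f\,\eta(t,X)\,d\nu\,dt+o(\eps)
=\int_0^T\!\!\int qp\,\partial_1f\,\eta\,dx\,dt+o(\eps).
\end{align*}
By \eqref{adjr}, \eqref{lin2}, the symmetry of $S$ and Fubini's theorem,
\[
\int_0^T\!\!\int(\partial_d\Gamma\,r+qp\,\partial_1f)\,\eta\,dx\,dt=\int_0^T\!\!\int r\,(\partial_d\Gamma\,\eta+G+R_2)\,dx\,dt .
\]
Since $r$ is integrable, $J_0(\tilde I)-J_0(I)=\iint rG+o(\eps)$. Adding the change of $\int L$ completes the proof.
\end{proof}

\subsection{Necessary Conditions}

\begin{theorem}[Pontryagin principle]\label{pmp}
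Under (H1)--(H6), every optimal control $I$ satisfies
\begin{equation}\label{min}
H(t,I(t))=\min_{0\le i\le M}H(t,i)\qquad\text{for a.e. }t\in(0,T).
\end{equation}
\end{theorem}

\begin{proof}
Almost every $t_0$ is a Lebesgue point of $H(\cdot,I(\cdot))$ and of $H(\cdot,i)$ for all rational $i\in[0,M]$. At such a point, Lemma~\ref{needle} gives $H(t_0,i)\ge H(t_0,I(t_0))$ for these $i$. The inequality extends to all $i$ because $H(t_0,\cdot)$ is continuous.
\end{proof}

\begin{cor}[Projection formula]
In the quadratic case, suppose that $\partial_I\Gamma$ exists and is bounded for bounded $d$. Then every optimal control satisfies
$I(t)=\Pi\bigl(-\frac1{2\beta}\int\partial_I\Gamma(x,I(t),d)\,r\,dx\bigr)$ a.e.
\end{cor}

\begin{proof}
By \eqref{min}, $\bigl(2\beta I(t)+\int\partial_I\Gamma\,r\,dx\bigr)(i-I(t))\ge0$ for all $i\in[0,M]$. This is the pointwise form of the variational inequality of \cite{BEM}, and it characterizes the projection.
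\end{proof}

From now on we assume (H7). Since $S(t)1=1$, the drug concentration is independent of $x$:
\[
d(t)=\Gamma_0\int_0^te^{-\lambda(t-s)}I(s)\,ds .
\]
Define the switching function $\psi=-\Gamma_0\int r\,dx$. Integrating \eqref{adjr} in $x$ gives
\begin{equation}\label{psi}
\dot\psi=\lambda\psi-\Gamma_0\delta\int\chi\,d\nu,\qquad\psi(T)=0.
\end{equation}
Condition \eqref{min} becomes
\begin{equation}\label{min2}
I(t)\in\mathcal I(\psi(t))\ \text{ a.e.},\qquad\text{where }\ \mathcal I(s)=\operatorname*{arg\,min}_{0\le i\le M}\,(L(i)-si).
\end{equation}
In the quadratic case this reads $I=\Pi(\psi/2\beta)$, and we always use this continuous representative.

\subsection{Exact Reduction of the Logistic Model}
Under (H8), transport and crowding are both quadratic in $p$. The linear terms can then be removed by an integrating factor and a change of time. This substitution is classical for Bernoulli equations and for Lotka--Volterra systems with equal growth rates. Here it removes the control from the partial differential equation.

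Let $u$ be the solution, defined for all $\tau\ge0$ by Theorem~\ref{wp}, of the uncontrolled problem
\begin{equation}\label{u}
\partial_\tau u+\dv\bigl(V(w_u)u\bigr)=-bu^2,\qquad u(0)=p_0,
\end{equation}
and let $m(\tau)=\int u(\tau,x)\,dx>0$. In the Lagrangian variables of $u$ we have $m=\int p_0e^{\mu}dy$ and $\int u^2=\int p_0^2e^{2\mu-\ell}dy$, with $\partial_\tau\mu=-bu$ and $\partial_\tau\ell=\dv V(w_u)$. Hence $m\in C^2$ and
\begin{equation}\label{m}
m'=-b\int u^2,\qquad m''=2b^2\int u^3+b\int u^2\dv V(w_u).
\end{equation}
For a control $I$, put
\[
a(t)=\exp\Bigl(\rho t-\delta\int_0^td(s)\,ds\Bigr),\qquad\tau(t)=\int_0^ta(s)\,ds .
\]
Finally, define $\Phi(\tau,a)=\alpha\int_0^\tau m(s)\,ds+\gamma a\,m(\tau)$.

\begin{lemma}[Reduction]\label{red}
Assume (H7) and (H8). For every $I\in U_{ad}$,
\begin{equation}\label{fact}
p(t,x)=a(t)\,u(\tau(t),x),\qquad J_0(I)=\Phi(\tau(T),a(T)).
\end{equation}
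The derivative of $J_0$ is $J_0'(I)h=-\int_0^T\psi h\,dt$, and
\begin{equation}\label{psi2}
\psi(t)=\Gamma_0\delta\int_t^Te^{-\lambda(s-t)}\bigl[B+A\,(\tau(T)-\tau(s))\bigr]ds,
\end{equation}
where
\[
A=\frac1{a(T)}\int\bigl(\alpha-\gamma b\,p(T,x)\bigr)p(T,x)\,dx,\qquad B=\gamma\int p(T,x)\,dx>0 .
\]
There is $t_*\in[0,T)$ such that $\psi$ is strictly increasing on $[0,t_*]$ and strictly decreasing on $[t_*,T]$. If $A\ge0$, then $t_*=0$.
\end{lemma}

\begin{proof}
Let $\hat p(t)=a(t)u(\tau(t))$. Since $V$ is linear, we have in distributions
\[
\partial_t\hat p=(\rho-\delta d)\hat p+a^2\partial_\tau u=(\rho-\delta d)\hat p-\dv\bigl(V(w_{\hat p})\hat p\bigr)-b\hat p^2 .
\]
By uniqueness, $\hat p=p$. Since $a\,dt=d\tau$, the formula for $J_0$ follows.

That formula defines a Fr\'echet differentiable function on $L^1(0,T)$. By \eqref{m}, $\partial_\tau\Phi=A$ and $a\,\partial_a\Phi=B$ at $(\tau(T),a(T))$. An increment $h$ of the control changes $d(s)$ by $\eta(s)=\Gamma_0\int_0^se^{-\lambda(s-t)}h(t)\,dt$, and it changes $\log a(t)$ by $-\delta\int_0^t\eta$. Therefore
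\[
J_0'(I)h=-\delta\int_0^T\eta(s)\Bigl(B+A\int_s^Ta\Bigr)ds=-\int_0^T\hat\psi h\,dt,
\]
where $\hat\psi$ is the right side of \eqref{psi2}. Comparison with Lemma~\ref{needle} gives $\int_{t_0}^{t_0+\eps}(\psi-\hat\psi)(i-I)\,dt=o(\eps)$ for all $t_0$ and $i$. Subtracting the cases $i=M$ and $i=0$ shows that the continuous functions $\psi$ and $\hat\psi$ agree.

Differentiating \eqref{psi2} and integrating by parts, we find
\begin{equation}\label{dpsi}
\dot\psi(t)=-\Gamma_0\delta\,e^{\lambda t}\Bigl[Be^{-\lambda T}+A\int_t^Te^{-\lambda s}a(s)\,ds\Bigr].
\end{equation}
If $A\ge0$, the bracket is positive. If $A<0$, it is strictly increasing in $t$ and positive at $T$. This proves the last assertions.
\end{proof}

In the quadratic case, associate with $\mathbf c=(c_1,c_2,c_3)\in\R^3$ the initial value problem
\begin{equation}\label{ode}
\begin{gathered}
\dot d=\Gamma_0\Pi(\psi/2\beta)-\lambda d,\qquad\dot a=(\rho-\delta d)a,\qquad\dot\tau=a,\qquad\dot\psi=\lambda\psi-c_2+c_3\tau,\\
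(d,a,\tau,\psi)(0)=(0,1,0,c_1).
\end{gathered}
\end{equation}
It has a unique global solution, since $\Pi$ is bounded and Lipschitz. Put
\[
I_{\mathbf c}=\Pi(\psi/2\beta),\qquad j(\mathbf c)=\Phi(\tau(T),a(T))+\beta\int_0^TI_{\mathbf c}^2\,dt .
\]
The family $(I_{\mathbf c})$ does not depend on $N$, $K$, $V$, $\Omega$ or $p_0$. These data enter $j$ only through the scalar function $m$.

\begin{theorem}[Single pulse]\label{pulse}
Assume (H7) and (H8), and let $L$ be any continuous function.
\begin{enumerate}[label=(\alph*)]
\item Every control satisfying \eqref{min}, and in particular every optimal control, is a single pulse. It is nonincreasing if $\gamma b\int p(T)^2\le\alpha\int p(T)$. If $L$ is concave, it equals $M\mathbf 1_{[t_1,t_2]}$ a.e., for some $t_1\le t_2$.
\item An optimal control exists.
\item In the quadratic case, $I$ is optimal if and only if $I=I_{\mathbf c}$ for a minimizer $\mathbf c$ of $j$ on $\R^3$.
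\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $s<s'$, $i\in\mathcal I(s)$ and $i'\in\mathcal I(s')$. Adding the two minimality inequalities gives $i\le i'$. Hence $\iota=\min\mathcal I$ is nondecreasing, and $\mathcal I(s)$ is a singleton for all but countably many $s$.

By Lemma~\ref{red}, $\psi$ takes each value at most twice. So $\mathcal I(\psi(t))$ is a singleton for a.e.\ $t$, and \eqref{min2} gives $I=\iota\circ\psi$ a.e. The first two claims now follow from Lemma~\ref{red}. If $L$ is concave, each $\mathcal I(s)$ contains $0$ or $M$. Thus $I\in\{0,M\}$ a.e., which gives the third claim.

(b) We use the classical method of convexifying and then applying the optimality condition; compare \cite{Ray}. Let $L^{**}$ be the convex envelope of $L$, which is continuous on $[0,M]$. Theorem~\ref{ex} gives an optimal control $I$ for the cost with $L^{**}$ in place of $L$. By the proof of (a), for a.e.\ $t$ the value $I(t)$ is the only minimizer of $L^{**}(i)-\psi(t)i$.

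This function lies below $L(i)-\psi(t)i$ and has the same minimum. Any minimizer of the latter must therefore equal $I(t)$, and $L(I(t))=L^{**}(I(t))$. Since $L^{**}\le L$, the control $I$ also minimizes $J$.

(c) By \eqref{min2} and \eqref{psi2}, an optimal control equals $I_{\mathbf c}$ with $c_1=\psi(0)$, $c_2=\Gamma_0\delta(B+A\tau(T))$ and $c_3=\Gamma_0\delta A$. By \eqref{fact}, $j(\mathbf c)=J(I_{\mathbf c})$ for every $\mathbf c$. Together with (b), this gives $\min j=\min J$ and the equivalence.
\end{proof}

\begin{rem}
Existence and the single-pulse property extend to $\Gamma=\Gamma_1(I)-\lambda d$, with $\Gamma_1$ continuous, strictly increasing and $\Gamma_1(0)=0$. It suffices to take $\Gamma_1(I)$ as the control and $L\circ\Gamma_1^{-1}$ as its cost. This covers saturating and sigmoidal uptake.
\end{rem}

\subsection{Sufficient Conditions}
For linear $V$, call the interaction \emph{dispersive} if $\dv_xV(K(x,y))\ge0$ on $\R^N\times\Omega$. The corresponding sign condition on the velocity appears in \cite{CHM}, where it is used to bound the density. An example, with $\Omega=\R^N$ and $k=N$, is the regularized Newtonian repulsion $V(w)=w$, $K(x,y)=(x-y)(1+|x-y|^2)^{-N/2}$.

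\begin{theorem}[Sufficiency and uniqueness]\label{suff}
Assume (H7) and (H8), and let $L$ be continuous. Suppose that the interaction is dispersive and that
\begin{equation}\label{thr}
\gamma\max\{\rho,\ b\|p_0\|_\infty\}\le\alpha .
\end{equation}
Then $J_0$ is convex on $U_{ad}$, and exactly one control satisfies \eqref{min}. It is the unique optimal control, and it is nonincreasing.
\end{theorem}

\begin{proof}
The velocities of $u$ and $p$ have nonnegative divergence. Along characteristics we therefore have $du/d\tau\le-bu^2$ and $dp/dt\le p(\rho-bp)$. Hence $b\tau u\le1$ and $p\le\max\{\rho/b,\|p_0\|_\infty\}$. By \eqref{thr}, $\alpha-\gamma bp(T)\ge0$, and so $A\ge0$, for every control.

Let the control move affinely along a segment of $U_{ad}$. Abbreviate $\tau=\tau(T)$ and $a=a(T)$, and put $s=\log\tau$ and $l=\log a$. Each $\log a(t)$ is affine in the control. So $l$ is affine, and $s$ is convex by H\"older's inequality. Write $s',s'',l'$ for derivatives along the segment. By \eqref{fact}, the second derivative of $J_0$ along the segment is
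\[
\tau A\,s''+\bigl(\tau A+\alpha\tau^2m'+\gamma a\tau^2m''\bigr)s'^2+2\gamma a\tau m'\,s'l'+\gamma a\,m\,l'^2,
\]
with $m,m',m''$ evaluated at $\tau$. Put $\vartheta(x)=b\tau u(\tau,x)\in[0,1]$. By \eqref{m},
\[
\tau m'=-\int u\vartheta,\qquad\tau^2m''\ge2\int u\vartheta^2,\qquad\tau A=\int u\,(\alpha\tau-\gamma a\vartheta).
\]
Since $a\vartheta=b\tau p(T)$, the second derivative is at least
\[
\tau A\,s''+\int u\Bigl[\gamma a\,(l'-\vartheta s')^2+\tau(1-\vartheta)\bigl(\alpha-\gamma b\,p(T)\bigr)s'^2\Bigr]dx\ \ge\ 0 .
\]
Thus $J_0$ is convex. If $I$ satisfies \eqref{min}, then for every $\tilde I\in U_{ad}$,
\[
J(\tilde I)-J(I)\ge\int_0^T\bigl[(L(\tilde I)-\psi\tilde I)-(L(I)-\psi I)\bigr]dt\ge0 .
\]
The last inequality is strict unless $\tilde I=I$ a.e., because $\mathcal I(\psi(t))$ is a singleton for a.e.\ $t$. Theorems~\ref{pmp} and~\ref{pulse} supply such a control $I$ and show that it is nonincreasing.
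\end{proof}

\section{Shape of the Optimal Controls}\label{s5}

We now show that (H8) cannot be relaxed in the single-pulse theorem. In this section (H7) holds, $\Omega=\R^N$ and $L(I)=\beta I^2$, so optimal controls exist by Theorem~\ref{ex}. The positive constants $\alpha,\beta,\gamma,\delta,\lambda,\Gamma_0,M$ are arbitrary and fixed. We assume that
\begin{equation}\label{nd}
V\text{ is not constant},\qquad f_0\in C^2,\qquad f_0(p_*)=0>f_0'(p_*)\ \text{ for some }p_*>0 .
\end{equation}
Put
\[
g(s)=f_0(p_*e^s),\qquad\kappa=-g'(0)>0,\qquad c_0=\frac{\Gamma_0\delta}{2\beta},\qquad\chi_\infty=\frac\alpha\kappa,\qquad\phi_\infty=\frac{c_0\chi_\infty}\lambda .
\]

\subsection{Concentrated Tumors}
The idea is to make a small tumor travel along a line, and to design the kernel so that its density follows a prescribed history $p_*e^{h(t)}$.

Call $(\omega,n)\in\R^k\times\R^N$ an \emph{admissible pair} if $U(s)=n\cdot V(s\omega)$ satisfies $U(1)=1$ and $U'(1)\ne0$. Its \emph{exponents} are
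\[
\theta_1=U'(1),\qquad\theta_2=1+U''(1)/U'(1).
\]
A nonzero linear $V$ has admissible pairs, and for all of them $\theta_1=\theta_2=1$.

\begin{lemma}[Choice of a pair]\label{pair}
Let $V$ be nonconstant. If $V$ is not linear, some admissible pair has $\theta_1\ne1$. If $V$ is bounded, some admissible pair has $\theta_1\ne\theta_2$.
\end{lemma}

\begin{proof}
Suppose that for some $\omega$ the vectors $V(\omega)$, $V'(\omega)\omega$ and $V'(\omega)\omega-V(\omega)$ are all nonzero. Choose $n$ orthogonal to none of them, with $n\cdot V(\omega)=1$. This pair is admissible and has $\theta_1\ne1$.

Suppose that there is no such $\omega$. Fix a ray and put $Y(s)=V(s\omega)$. On the open set $\mathcal O=\{s>0:Y(s)\ne0,\ Y'(s)\ne0\}$ we have $sY'=Y$. On each component of $\mathcal O$, therefore, $Y(s)=sY_1$ with $Y_1\ne0$. By continuity, a component has no endpoint in $(0,\infty)$. So either $Y$ is linear and nonzero on $(0,\infty)$, or $\mathcal O$ is empty and $Y$ is constant. The first case occurs for some ray, since $V$ is not constant. Hence $V(0)=0$, and $V(s\omega)=sV(\omega)$ on every ray. Letting $s\to0$ gives $V(\omega)=V'(0)\omega$, so $V$ is linear. This proves the first claim.

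Now let $V$ be bounded. It is not linear, so there is an admissible pair $(\omega,n)$. Consider the largest interval in $(0,\infty)$ that contains $1$ and on which $UU'\ne0$. For $s$ in this interval, the pair $(s\omega,n/U(s))$ is admissible, and its exponents satisfy
\[
\theta_1(s)=\frac{sU'}{U},\qquad\theta_2(s)=1+\frac{sU''}{U'},\qquad s\,\theta_1'=\theta_1(\theta_2-\theta_1).
\]
If $\theta_1(s)=\theta_2(s)$ throughout, then $U(s)=s^{\theta}$ with a constant $\theta\ne0$. The interval is then all of $(0,\infty)$, and $U$ is unbounded, a contradiction.
\end{proof}

Fix an admissible pair, a horizon $T$, and $h\in C^\infty(\R)$ with $h(T)=0$. Put
\[
\bar\mu(t)=\int_0^tg(h(s))\,ds,\qquad\sigma=g(h)-\dot h .
\]
Let $(\bar\chi,\bar\pi,\phi)$ solve the linear system
\begin{equation}\label{lim}
\begin{cases}
-\dot{\bar\chi}=\bigl(g'(h)-\theta_1g(h)\bigr)\bar\chi+(\theta_2-\theta_1)\sigma\bar\pi+\alpha(1-\theta_1)e^{\bar\mu}+\alpha\theta_1e^{\bar\mu(T)},\\
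\dot{\bar\pi}=g'(h)\bar\chi,\qquad\dot\phi=\lambda\phi-c_0\bar\chi,\\
(\bar\chi,\bar\pi,\phi)(T)=(\gamma e^{\bar\mu(T)},0,0).
\end{cases}
\end{equation}

\begin{lemma}[Realization]\label{real}
For every $\eps_0>0$ there are $K\in C^2_c$ and $0\le p_0\in C_c^\infty$, $p_0\ne0$, such that every optimal control has the form $I=\|p_0\|_1\,\tilde\phi^+$, with $\tilde\phi$ continuous and $\|\tilde\phi-\phi\|_\infty<\eps_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: one particle.} Choose $K_0\in C_c^2$ such that
\[
K_0(x,y)=e^{-\bar\mu(n\cdot y)}\bigl[1+\theta_1^{-1}\sigma(n\cdot y)\;n\cdot(x-y)\bigr]\,\omega
\]
near the segment $\{(tV(\omega),tV(\omega)):0\le t\le T\}$. Let $\mathcal K_0$ be the corresponding map $\mathcal K$. Consider the autonomous system
\begin{equation}\label{one}
\dot z=\mathcal V(\mathcal K_0(z,z))+g(h(0)+\mu-\ell)\,\e,\qquad z(0)=0 .
\end{equation}
With $s=e^{\mu-\bar\mu(n\cdot X)}$, it reads near the segment
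\[
\dot X=V(s\omega),\qquad\dot\ell=\theta_1^{-1}\sigma(n\cdot X)\,sU'(s),\qquad\dot\mu=g(h(0)+\mu-\ell).
\]
Its solution is $\bar z(t)=\bigl(tV(\omega),\int_0^t\sigma,\bar\mu(t)\bigr)$. Indeed, along this curve $n\cdot X=t$, $s=1$ and $h(0)+\mu-\ell=h(t)$.

Define
\[
\mathcal H(z,\zeta)=\xi\cdot V(s\omega)+\pi\,\theta_1^{-1}\sigma(n\cdot X)\,sU'(s)+\chi\,g(h(0)+\mu-\ell)+\alpha e^\mu .
\]
Let $\bar\zeta=(\bar\xi,\bar\pi,\bar\chi)$ solve $-\dot{\bar\zeta}=\partial_z\mathcal H(\bar z,\bar\zeta)$ with $\bar\zeta(T)=\gamma e^{\bar\mu(T)}\e$. We check that $\bar\chi$ and $\bar\pi$ are the functions in \eqref{lim}. Since $\mathcal H$ depends on $X$ only through $n\cdot X$, we have $\bar\xi=\xi_1n$ for a scalar function $\xi_1$. The other two equations are
\[
\dot{\bar\pi}=g'(h)\bar\chi,\qquad-\dot{\bar\chi}=\theta_1\xi_1+\theta_2\sigma\bar\pi+g'(h)\bar\chi+\alpha e^{\bar\mu}.
\]
The $C^1$ function $\mathcal H$ is constant along $(\bar z,\bar\zeta)$. Since $g(h(T))=0$, this gives
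\[
\xi_1+\sigma\bar\pi+g(h)\bar\chi+\alpha e^{\bar\mu}=\alpha e^{\bar\mu(T)} .
\]
Eliminating $\xi_1$ yields the first equation of \eqref{lim}.

\emph{Step 2: a small tumor.} Let $p_0\in C_c^\infty(\{|y|<\eps\})$ satisfy $0\le p_0\le p_*e^{h(0)}$, with $p_0=p_*e^{h(0)}$ on $E_\eps=\{|y|\le\eps-\eps^2\}$. Put $m_\eps=\|p_0\|_1$ and $K=K_0/m_\eps$.

Systems \eqref{lag} and \eqref{adj} do not change when $(K,\nu)$ is replaced by $(K_0,\nu/m_\eps)$. The measure $\nu/m_\eps$ is a probability measure that gives mass $1-O(\eps)$ to $E_\eps$. In particular $\dot z$, the coefficients $\mathsf A,\mathsf B$ formed with $(K_0,\nu/m_\eps)$, and $\zeta$ are bounded uniformly in $\eps$ and in the control.

Any optimal control satisfies $\beta\|I\|_2^2\le J(0)\le cm_\eps$, so $\|d\|_\infty\le c\sqrt{m_\eps}$. Let $\Delta(t)=\sup_{y\in E_\eps}|z(t,y)-\bar z(t)|$. Subtracting \eqref{one} from \eqref{lag} gives
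\[
\Delta(t)\le\eps+c\int_0^t\bigl(\Delta+\eps+\sqrt{m_\eps}\bigr)\,ds .
\]
Thus $\Delta\to0$ as $\eps\to0$. This limit and those below are uniform in $t$ and in the choice of optimal control.

Recall that $\nabla d=0$. It follows that, uniformly for $y,y'\in E_\eps$, the matrices $\mathsf A$ and $\mathsf B$ converge to limits depending only on $t$. The sum of these limits is the Jacobian matrix of the right side of \eqref{one} at $\bar z$. The complement of $E_\eps$ contributes $O(\eps)$ to the integral in \eqref{adj}. Gronwall's lemma therefore gives $\sup_{y\in E_\eps}|\zeta-\bar\zeta|\to0$.

Hence $m_\eps^{-1}\int\chi\,d\nu\to\bar\chi$. By \eqref{psi}, $\tilde\phi:=\psi/(2\beta m_\eps)\to\phi$. For small $\eps$ the upper constraint is inactive, and $I=\Pi(m_\eps\tilde\phi)=m_\eps\tilde\phi^+$.
\end{proof}

\subsection{Classification}

\begin{theorem}[One peak or arbitrarily many]\label{class}
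Assume (H7) and \eqref{nd}, with $\Omega=\R^N$ and $L(I)=\beta I^2$.
\begin{enumerate}[label=(\alph*)]
\item If $V$ is linear and $f_0$ is affine, then for all $T$, $K$ and $p_0$, every optimal control is a single pulse.
\item In every other case, for each $P\ge1$ there are $T>0$, $K\in C_c^2$ and $p_0\in C_c^\infty$ such that every optimal control has at least $P$ peaks.
\item Suppose that $V$ is bounded or, more generally, that some admissible pair has $\theta_1\ne\theta_2$. Let $T_0>0$, $\varphi\in C([0,T_0])$ and $\eps>0$. Then there are $T>T_0$, $K\in C_c^2$ and $p_0\in C_c^\infty$ such that every optimal control satisfies
\[
\bigl|\,I(t)/\|p_0\|_1-\varphi^+(t)\bigr|<\eps\quad\text{on }[0,T_0],\qquad I=0\quad\text{on }\{\varphi\le-\eps\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{nd}, (H8) holds. Apply Theorem~\ref{pulse}.

(c) By Lemma~\ref{pair}, we may fix a pair with $\theta_1\ne\theta_2$. By Lemma~\ref{real}, it suffices to choose $T$ and $h$ so that $\phi$ is arbitrarily close to $\varphi$ on $[0,T_0]$. After approximation and extension, we may assume that $\varphi\in C^\infty(\R)$ and that $\varphi=\phi_\infty$ on $[T_1,\infty)$, where $T_1=T_0+1$.

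Put $\chi^\sharp=(\lambda\varphi-\dot\varphi)/c_0$, and let $h_0\in C^\infty(\R)$ solve
\begin{equation}\label{h0}
(\theta_2-\theta_1)(\dot h_0+\kappa h_0)=\dot\chi^\sharp-\kappa\chi^\sharp+\alpha,\qquad h_0(T_1)=0 .
\end{equation}
On $[T_1,\infty)$ we have $\chi^\sharp=\chi_\infty$, and hence $h_0=0$. Take $h=h_0/(\alpha T)$ and let $T\to\infty$. Then $\bar\mu\to0$ uniformly on $[0,T]$.

On $[T_1,T]$ we have $h=\sigma=0$ and $\bar\mu=\bar\mu(T)$, so
\[
\bar\chi(t)=e^{\bar\mu(T)}\bigl[\chi_\infty+(\gamma-\chi_\infty)e^{-\kappa(T-t)}\bigr],\quad
\bar\pi(t)=\kappa\int_t^T\bar\chi,\quad\phi(t)=c_0\int_t^Te^{-\lambda(s-t)}\bar\chi(s)\,ds .
\]
With $\hat\pi=\bar\pi/(\alpha T)$, it follows that $(\bar\chi,\hat\pi,\phi)(T_1)\to(\chi_\infty,1,\phi_\infty)$.

On the fixed interval $[0,T_1]$, $\alpha T\sigma\to-(\dot h_0+\kappa h_0)$ uniformly. So the coefficients of the linear system for $(\bar\chi,\hat\pi,\phi)$ converge uniformly to those of
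\[
-\dot{\bar\chi}=-\kappa\bar\chi-(\theta_2-\theta_1)(\dot h_0+\kappa h_0)\hat\pi+\alpha,\qquad\dot{\hat\pi}=0,\qquad\dot\phi=\lambda\phi-c_0\bar\chi .
\]
By \eqref{h0}, the solution of this system with value $(\chi_\infty,1,\phi_\infty)$ at $T_1$ is $(\chi^\sharp,1,\varphi)$. Hence $\phi\to\varphi$ uniformly on $[0,T_1]$.

(b) If some admissible pair has $\theta_1\ne\theta_2$, apply (c) to a positive $\varphi$ with $P$ peaks. Otherwise, by Lemma~\ref{pair}, there is a pair with $\theta_1=\theta_2=\theta$ such that either $\theta\ne1$, or $\theta=1$ and $f_0$ is not affine.

We first construct $T_1>0$ and $h_0\in C_c^\infty(0,T_1)$ such that $\mu_0(t)=\int_0^tg(h_0)$ vanishes at $T_1$ and
\[
\mathcal D:=\bigl(g'(h_0)-\theta g(h_0)\bigr)\chi_\infty+\alpha(1-\theta)e^{\mu_0}+\alpha\theta\not\equiv0\quad\text{on }[0,T_1].
\]
If $\theta\ne1$, begin with a smooth hump for which $\int g(h_0)\ne0$, followed by an interval where $h_0=0$. On that interval $\mathcal D=\alpha(1-\theta)(e^{\mu_0}-1)\ne0$.

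If $\theta=1$, then $\mathcal D=\chi_\infty[(g'-g)(h_0)-(g'-g)(0)]$. At $p=p_*e^s$ we have $(g'-g)(s)=pf_0'(p)-f_0(p)$, whose derivative in $p$ is $pf_0''(p)\not\equiv0$. So we can begin with a hump passing through a value at which $\mathcal D\ne0$.

In both cases $g$ changes sign at $0$. Appending a second hump of suitable sign and length therefore achieves $\mu_0(T_1)=0$.

For $R>2T_1$, take $T=(P+1)R$ and $h(t)=\sum_{j=0}^Ph_0(t-jR)$. Since $\theta_1=\theta_2$, the equations for $(\bar\chi,\phi)$ in \eqref{lim} do not involve $\bar\pi$. On each gap $[jR+T_1,(j+1)R]$ we have $h=\bar\mu=0$, and they read
\[
\dot{\bar\chi}=\kappa(\bar\chi-\chi_\infty),\qquad\dot\phi=\lambda(\phi-\phi_\infty)-c_0(\bar\chi-\chi_\infty).
\]
Solutions of this system approach $(\chi_\infty,\phi_\infty)$ exponentially in backward time.

On the intervals $[jR,jR+T_1]$, the equations are translates of one system on $[0,T_1]$ that does not depend on $j$ or $R$. Let $(\chi^\flat,\phi^\flat)$ be its solution with value $(\chi_\infty,\phi_\infty)$ at $T_1$. Backward induction on $j$ shows that $(\bar\chi,\phi)((j+1)R)$ stays bounded as $R\to\infty$, and that
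\[
\phi(jR+R/2)\to\phi_\infty,\qquad(\bar\chi,\phi)(jR+\cdot)\to(\chi^\flat,\phi^\flat)\ \text{ uniformly on }[0,T_1].
\]
If $\phi^\flat\equiv\phi_\infty$, then $\chi^\flat\equiv\chi_\infty$, which forces $\mathcal D\equiv0$. Hence $\phi^\flat(t^\flat)\ne\phi_\infty$ for some $t^\flat\in[0,T_1]$. Since $\phi_\infty>0$, also $\phi^\flat(t^\flat)^+\ne\phi_\infty$.

For large $R$, the values of $\phi^+$ at the $2P+2$ interlaced times $jR+t^\flat$ and $jR+R/2$ are thus alternately close to two distinct numbers. Lemma~\ref{real} transfers this alternation to every optimal control, which then has at least $P$ peaks.
\end{proof}

\subsection{An Example with a Delayed Peak}
Even in the logistic model, the pulse need not begin at its highest level. Assume (H8), and take $K=0$ and $p_0=(\rho/b)\mathbf 1_E$. The interaction is dispersive, and \eqref{thr} reduces to $\gamma\rho\le\alpha$.

Let $|E|\to0$. Optimal controls tend to zero in $L^2$, since $\beta\|I\|_2^2\le J(0)\le c|E|$. Hence $a(t)\to e^{\rho t}$ uniformly, and $p(T)\to\rho/b$ on $E$. It follows that
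\[
B/\|p_0\|_1\to\gamma,\qquad A/\|p_0\|_1\to(\alpha-\gamma\rho)e^{-\rho T}.
\]
The bracket in \eqref{psi2}, divided by $\|p_0\|_1$, tends to $\frac\alpha\rho+(\gamma-\frac\alpha\rho)e^{-\rho(T-s)}>0$. So $0<\psi(0)<2\beta M$ for small $|E|$. By \eqref{dpsi}, every optimal control is then strictly increasing near $t=0$ for small $|E|$, provided that
\begin{equation}\label{delay}
(\gamma\rho-\alpha)\int_0^Te^{(\lambda-\rho)s}\,ds>\gamma .
\end{equation}
If $\lambda\ge\rho$ and $\gamma\rho>\alpha$, this holds for large $T$. For $\lambda\ge\rho$, the threshold $\gamma\rho\le\alpha$ is therefore sharp for the monotonicity in Theorem~\ref{suff}.

The rates and weights of \cite[Section 5]{BEM} are, in our notation, $\rho=1.2$, $\lambda=2.8$ and $\alpha=\gamma=1$. For these values, \eqref{delay} means $T>(\ln9)/1.6\approx1.37$. The decreasing schedule reported there was computed for $T=1$, with a different kernel and initial tumor.

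\section*{Conclusion}
The necessary conditions of \cite{BEM} extend to a Pontryagin principle for bounded integrable tumor densities. Under the drug model (H7), what this principle implies depends sharply on the constitutive laws. For logistic growth and a linear velocity law, one uncontrolled equation carries all the spatial information, and every optimal schedule is a single pulse. With a dispersive interaction and condition \eqref{thr}, the schedule is unique, nonincreasing and characterized by the first-order condition. For quadratic toxicity and all other laws satisfying \eqref{nd}, no bound on the number of peaks holds uniformly in the kernel, the initial tumor and the horizon.

We do not know whether the last statement remains true for convolution kernels. Nor do we know when the single-pulse property survives a spatially heterogeneous drug supply.

\end{document}
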